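\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\title{The Square-Root Cost of Collision Avoidance\\ in Decentralized Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acceleration needed to keep a string of double integrators collision-free under bounded disturbances is determined up to constant factors. The controllers considered use exact relative measurements that travel along the string at finite speed. They have bounded gain in a fixed bounded neighbourhood of a constant-spacing formation, and are otherwise arbitrary. For $N$ links that start in formation, with clearance $\ell$ at least four times the width of that neighbourhood, the optimal worst-case input is of order $1+\sqrt{N/\ell}$. An explicit nearest-neighbour feedback, independent of $N$, attains this order. For fixed clearance, the order $\sqrt N$ is also attained by identical followers that see only their predecessor and know a bound on the disturbances. Both feedbacks are Cucker--Smale couplings that become singular at a \emph{predicted} distance. Weights that are singular only in the present distance need inputs of order at least $N$.
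\end{abstract}

\section{Introduction}

Strings of agents that regulate the distance to their neighbours are a basic model for vehicle platoons, and a standard test of whether decentralized control scales. With constant desired spacing and relative measurements, the linear theory is largely negative. Identical predecessor-following controllers amplify some disturbances exponentially in the number of vehicles \cite{SPH}. Related limitations persist for bidirectional couplings \cite{BH} and for limited communication \cite{MB}.

Singular interactions offer a different route to safety. Building on the Cucker--Smale model \cite{CS} and its singular version \cite{CCMP}, Choi, Kalise and Peters \cite{CKP} coupled neighbouring agents through an alignment weight that blows up at contact. They proved collision avoidance for undisturbed strings of any length, without appealing to string stability, and named the dependence on the number of agents as a topic for further work. A singular coupling can, however, request arbitrarily large accelerations. Its guarantee is usable only if we know how large they become in a long string.

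The main contribution of this paper is to answer that question for the best possible controller. Consider $N$ links with clearance $\ell$ and disturbances bounded by $D$. We admit every control law that uses relative information travelling at finite speed and has bounded gain while spacing errors are below $\eta$ and relative velocities are below $\nu$. For $\ell\ge4\eta$ and large $N/\ell$, the least peak input that guarantees collision avoidance is, up to constant factors,
\[
\nu\sqrt{DN/\ell}.
\]
The lower bound allows nonlinear, singular, heterogeneous and dynamic laws. We give two memoryless feedbacks, both independent of $N$, that match it. A symmetric one, with the architecture of \cite{CKP}, has the optimal order in $N$ and $\ell$ jointly. The other uses only the predecessor: it keeps every gap in a fixed corridor, and the $n$-th follower uses an input of at most $200D\sqrt n$. In contrast, the law of \cite{CKP} needs inputs of order at least $N$. The improvement comes from moving the singularity from the present distance to the distance predicted a fixed time ahead.

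The closest negative result is due to Farnam and Sarlette \cite{FS}. They used finite propagation speed to show that spacing errors grow linearly in $N$ for homogeneous sampled-data controllers, including nonlinear ones. Singular feedbacks in continuous time escape that conclusion. Our lower bound starts from their idea and adds that an input bound restores a finite propagation speed, which we estimate with exponential weights in the manner of \cite{LR}. Saturation caused by initial offsets in long platoons was studied in \cite{JFBD}.

On the positive side, the prescribed-performance design of \cite{VBDK} avoids collisions with constant spacing. Its inputs are shown to be bounded for each $N$, without a growth rate. Input bounds that are uniform in $N$ are obtained, under further hypotheses, in \cite{BB,TBB}. Those controllers measure absolute velocity and let the spacing depend on it. To our knowledge, the optimal growth of the input for constant spacing and relative measurements was not known.

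Several ingredients are borrowed. Reciprocal and logarithmic barriers are standard in funnel and prescribed-performance control \cite{IRS,VBDK,LBTS}. Our symmetric coupling is a discrete form of a strain-limiting viscoelastic law \cite{ES}. Lemma \ref{lem:flux} quantifies an ordering argument from consensus theory \cite{HT}, and one step of Theorem \ref{thm:pf} integrates the singular weight as in \cite{CKP}. The new estimates are the $\sqrt N$ bounds on velocities, and the acceleration bounds, which come from maximum principles for blocks of consecutive agents.

Section \ref{sec:setting} describes the model and the class of controllers. Section \ref{sec:lower} contains the lower bound. Sections \ref{sec:pf} and \ref{sec:sym} treat the predecessor-following and the symmetric feedback. Section \ref{sec:opt} identifies the optimal effort and shows that both feedbacks restore the formation once the disturbances stop.

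\section{Problem setting and preliminary estimates}\label{sec:setting}

Let $N\ge2$. The agents $i=0,\dots,N$ are numbered from the front and obey
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=u_i+d_i,\qquad |d_i(t)|\le D,
\end{equation}
where $D>0$ and the disturbances $d_i$ are measurable. The input $u_i$ is the whole commanded acceleration, including any alignment term. A leader is the special case $u_0=0$, in which $d_0$ is its acceleration. On the link $j=1,\dots,N$ we set
\[
e_j=x_{j-1}-x_j-z_j,\qquad w_j=\dot e_j=v_{j-1}-v_j,\qquad z_j=\delta_j+\ell .
\]
Here $\delta_j$ is the contact distance and $\ell>0$ is the \emph{clearance}. A motion is collision-free if $e_j>-\ell$ for all $j$ and all times. The \emph{formation} is the state $e=w=0$.

Fix a sensing range $R\ge1$, a relay speed $c\ge0$, a gain $L>0$, and thresholds $\eta>0$ and $0<\nu\le\infty$. Along a motion, define
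\[
E_i(t)=\sup\big\{\exp(L(t-t'))\,|e_j(t')|\ :\ 0\le t'\le t,\ |i-j|\le R+c(t-t')\big\},
\]
and define $W_i(t)$ in the same way with $w_j$ in place of $e_j$.

\begin{definition}
A control law belongs to $\mathcal C=\mathcal C(R,c,L,\eta,\nu)$ if every closed-loop motion that starts in formation satisfies, for all $i$ and almost all $t$,
\begin{equation}\label{eq:class}
E_i(t)\le\eta\ \text{ and }\ W_i(t)\le\nu\quad\Longrightarrow\quad |u_i(t)|\le L^2E_i(t)+LW_i(t).
\end{equation}
The law is \emph{safe} if, for every disturbance in \eqref{eq:model}, there is a motion on $[0,\infty)$ starting in formation, and all such motions are collision-free. Its \emph{effort} is the supremum of $\|u_i\|_{L^\infty(0,\infty)}$ over agents, disturbances and these motions. We write $\mathcal U(N,\ell)$ for the infimum of the effort over the safe laws in $\mathcal C$.
\end{definition}

\begin{remark}
Condition \eqref{eq:class} says nothing once a threshold has been exceeded, and the law may depend on $i$, $N$ and $t$. By Gr\"onwall's inequality, suitable parameters cover every finite-range state-space controller driven by $(e,w)$, started at zero, whose defining maps vanish at the origin and are Lipschitz near it, uniformly in $i$ and $N$. The factor $\exp(L(t-t'))$ accommodates integral action and other internal dynamics. Some restriction at the formation is needed, since the inputs $u_i=d_0-d_i$ of an ideal sliding mode keep the string rigid with effort $2D$.
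\end{remark}

Both of our feedbacks involve a prediction time $\tau>0$. They are locally Lipschitz on
\[
\Omega=\big\{(e,w)\in\RR^{2N}:\ |e_j|<\ell,\ |e_j+\tau w_j|<\ell\ \text{ for all }j\big\}.
\]
Carath\'eodory solutions in $\Omega$ are therefore unique, and continue as long as they stay in a compact subset.

We shall repeatedly use the following standard facts. If $\Phi$ is the maximum of finitely many locally Lipschitz functions of time, then for almost every $t$ its derivative equals that of each function attaining the maximum. If moreover $\dot\Phi\le0$ almost everywhere on $\{\Phi>K\}$, then $\Phi(t)\le\max\{\Phi(0),K\}$.

For $a\in\RR^{N+1}$, write $\osc a=\max_ia_i-\min_ia_i$ and $\nabla a_j=a_{j-1}-a_j$. If $J_0=J_{N+1}=0$, then
\begin{equation}\label{eq:sbp}
\sum_{i=0}^Na_i(J_i-J_{i+1})=-\sum_{j=1}^NJ_j\nabla a_j .
\end{equation}
The next estimate concerns alignment dynamics. Its point is that it does not depend on any upper bound for the weights.

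\begin{lemma}\label{lem:flux}
Let $\psi_j(t)\ge\psi_*>0$ be bounded and measurable on $[0,T]$. Let $\pi(0)\in\RR^{N+1}$ be a probability vector, and let
\[
\dot\pi_i=J_i-J_{i+1},\qquad J_j=\psi_j\nabla\pi_j\quad(1\le j\le N),\qquad J_0=J_{N+1}=0 .
\]
Then $\pi(t)$ is a probability vector, and
\[
\int_0^T\sum_j|J_j|\,dt\le\frac N2,\qquad
\int_0^T\sum_j|\nabla\pi_j|\,dt\le\sqrt{\frac{T\log(N+1)}{\psi_*}} .
\]
\end{lemma}

\begin{proof}
The system is linear, has nonnegative off-diagonal coefficients and conserves $\sum_i\pi_i$. This gives the first claim.

Let $\Phi=\sum_{i<i'}|\pi_i-\pi_{i'}|\in[0,N]$ and $a_i=\sum_{i'}\sgn(\pi_i-\pi_{i'})$, with $\sgn0=0$. If $\nabla\pi_j\ne0$, then $\nabla a_j$ has the same sign and $|\nabla a_j|\ge2$. By \eqref{eq:sbp}, almost everywhere,
\[
\dot\Phi=\sum_ia_i\dot\pi_i=-\sum_jJ_j\nabla a_j\le-2\sum_j|J_j| .
\]
Integration gives the first bound.

For the second bound we may assume, by continuity in the initial datum, that all $\pi_i$ are positive. The entropy $\mathcal H=-\sum_i\pi_i\log\pi_i$ lies in $[0,\log(N+1)]$, and
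\[
\dot{\mathcal H}=\sum_j\psi_j\,\nabla\pi_j\,\nabla(\log\pi)_j
\ge\psi_*\sum_j\frac{2(\nabla\pi_j)^2}{\pi_{j-1}+\pi_j}
\ge\psi_*\Big(\sum_j|\nabla\pi_j|\Big)^2 .
\]
We used that the logarithmic mean is at most the arithmetic mean, and then the Cauchy--Schwarz inequality. Integrating and applying Cauchy--Schwarz in time completes the proof.
\end{proof}

\section{A lower bound on the control effort}\label{sec:lower}

Agents that are all pushed by the same force cannot detect it from relative measurements. If the two halves of the string are pushed towards each other, the end agents must therefore be informed from the middle before the total clearance $N\ell$ is used up. This takes a time of order $\sqrt{N\ell/D}$, so information must travel at a speed of order $\sqrt{DN/\ell}$.

\begin{theorem}\label{thm:lower}
Let a safe law in $\mathcal C(R,c,L,\eta,\nu)$ have finite effort $U$. Then $U\ge D$ and
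\begin{equation}\label{eq:lower}
\max\Big\{L,\ \frac cR,\ \frac U\nu,\ \sqrt{\frac U\eta}\Big\}\ \ge\ \frac1{100R}\sqrt{\frac{DN}\ell}.
\end{equation}
\end{theorem}

\begin{proof}
Let $m=\lceil N/2\rceil$. Take $d_i=-D$ for $i<m$ and $d_i=D$ for $i\ge m$, so that
\begin{equation}\label{eq:wdot}
\dot w_j=u_{j-1}-u_j-2D\,\mathbf 1_{\{j=m\}} .
\end{equation}
Since $\ddot e_m\le2U-2D$, safety forces $U\ge D$.

Denote the left side of \eqref{eq:lower} by $\Lambda$. For almost all times,
\begin{equation}\label{eq:global}
|u_i|\le\Lambda^2E_i+\Lambda W_i .
\end{equation}
Indeed, this follows from \eqref{eq:class} when both thresholds are respected, and otherwise the right side is at least $U$.

Set $\mu=25\Lambda$, $T=\sqrt{4N\ell/(3D)}$ and $\omega_i=\exp(-|i-m|/R)$. Let $A$ be the least constant such that $|w_j(t)|\le A\omega_j\exp(\mu t)$ for all $j$ and all $t\le T$. Then $|e_j(t)|\le(A/\mu)\,\omega_j\exp(\mu t)$. If $t'\le t$ and $|i-j|\le R+c(t-t')$, the inequality $\mu\ge L+c/R$ gives
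\[
\exp(L(t-t'))\,\omega_j\exp(\mu t')\le3\,\omega_i\exp(\mu t).
\]
Hence \eqref{eq:global} yields, on $[0,T]$,
\[
|u_i(t)|\le3\Big(\frac{\Lambda^2}\mu+\Lambda\Big)A\,\omega_i\exp(\mu t)\le\frac\mu8\,A\,\omega_i\exp(\mu t).
\]
We integrate \eqref{eq:wdot}, using $\omega_{j-1}+\omega_j\le4\omega_j$ and $2\mu t\le\exp(\mu t)$. This gives $A\le A/2+D/\mu$, and consequently
\begin{equation}\label{eq:cone}
|u_i(t)|\le\frac D4\exp\Big(\mu t-\frac{|i-m|}R\Big),\qquad t\le T .
\end{equation}

Suppose that $\mu T\le N/(3R)$. Both end agents satisfy $|i-m|\ge N/3$, so $|u_0|,|u_N|\le D/4$ on $[0,T]$. The sum $S=\sum_je_j$ then obeys $\ddot S=u_0-u_N-2D\le-3D/2$. Thus $S(T)\le-\frac34DT^2=-N\ell$, which is impossible without a collision. Therefore
\[
\Lambda>\frac N{75RT}=\frac{\sqrt3}{150R}\sqrt{\frac{DN}\ell},
\]
and \eqref{eq:lower} follows.
\end{proof}

\begin{remark}
If there is a leader, its braking alone forces \eqref{eq:lower}. Take $d_0=-D$ and all other $d_i=0$, and put $m=1$ and $T=\sqrt{8N\ell/(3D)}$. The proof of \eqref{eq:cone} is unchanged. If $\mu T\le N/(2R)$, then $\ddot S\le-3D/4$ and again $S(T)\le-N\ell$.
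\end{remark}

In our notation, the law of \cite{CKP} is
\begin{equation}\label{eq:ckp}
u_i=\Sigma_i-\Sigma_{i+1},\qquad
\Sigma_j=\frac{w_j}{(\ell+e_j)^\alpha}+\frac{e_j}{(1+e_j^2)^\beta},\qquad\Sigma_0=\Sigma_{N+1}=0 .
\end{equation}

\begin{corollary}\label{cor:position}
Fix $D$ and $\ell$.
\begin{itemize}
\item[(i)] In a fixed class with $\nu=\infty$, every safe law has effort at least $\eta DN/(10^4R^2\ell)$ for large $N$. In particular, for fixed $\alpha,\beta>0$ and large $N$, the law \eqref{eq:ckp} is either unsafe or has effort at least $DN/20000$.
\item[(ii)] Let every agent use a memoryless finite-range feedback of $(e,w)$ from a fixed finite list. Suppose that these maps vanish at the formation and are locally Lipschitz on $\{\max_j|e_j|\le\eta\}$, with $w$ unrestricted. If the law is safe for all $N$, its effort divided by $\sqrt N$ tends to infinity.
\end{itemize}
\end{corollary}

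\begin{proof}
For large $N$, the right side of \eqref{eq:lower} exceeds $L$ and $c/R$. Then
\begin{equation}\label{eq:min}
U\ge\min\Big\{\frac\nu{100R}\sqrt{\frac{DN}\ell},\ \frac{\eta DN}{10^4R^2\ell}\Big\}.
\end{equation}
This proves (i), because \eqref{eq:ckp} lies in $\mathcal C(1,0,L,\ell/2,\infty)$ with $L=\max\{2,\,2(2/\ell)^\alpha\}$. In (ii), condition \eqref{eq:class} holds for every finite $\nu$ with some $L=L(\nu)$. We let $N\to\infty$ in \eqref{eq:min}, and then $\nu\to\infty$.
\end{proof}

A fixed memoryless law can thus reach the order $\sqrt N$ only if it fails to be locally Lipschitz at some finite relative velocity, even at nearly nominal distances. This guides the designs that follow.

\section{Global existence and input bounds for predecessor following}\label{sec:pf}

Fix $k\ge2D$ and put $\tau=\sqrt{\ell/k}$. Agent $0$ is a leader, and the followers $n=1,\dots,N$ apply
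\begin{equation}\label{eq:pf}
u_n=\frac{2k}\ell\,e_n+k\ell\,\sgn(w_n)\,P\big(\ell-e_n\sgn w_n,\ \tau|w_n|\big),\qquad
P(g,r)=\begin{cases}\dfrac{4r}{g^2},&0\le r\le\dfrac g2,\\[3mm]\dfrac1{g-r},&\dfrac g2\le r<g.\end{cases}
\end{equation}
The first argument of $P$ is the distance from $e_n$ to the end of the corridor $(-\ell,\ell)$ that it is approaching. While the time to reach that end exceeds $2\tau$, the second term is a singular Cucker--Smale interaction with exponent $2$. After that, it is a barrier in the predicted distance. Since $(g-2r)^2\ge0$,
\begin{equation}\label{eq:P}
\frac{4r}{g^2}\le P(g,r)\le\frac1{g-r}\qquad\text{for }0\le r<g .
\end{equation}
The law \eqref{eq:pf} belongs to $\mathcal C\big(1,0,16/\tau,\ell/2,\ell/(4\tau)\big)$.

\begin{theorem}\label{thm:pf}
Suppose that, for $n=1,\dots,N$,
\[
|e_n(0)|\le\frac\ell2,\qquad|e_n(0)+\tau w_n(0)|\le\frac\ell2,\qquad|v_n(0)-v_0(0)|\le\sqrt{k\ell n}.
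\]
Then \eqref{eq:model} with $u_0=0$ and \eqref{eq:pf} has a unique global solution, and $(e,w)$ stays in a compact subset of $\Omega$. For all $t\ge0$ and all $n$,
\[
|e_n(t)|\le\ell-\frac\ell{13\sqrt n},\qquad
|v_n(t)-v_0(t)|\le5\sqrt{k\ell n},\qquad
|u_n(t)|\le100\,k\sqrt n .
\]
\end{theorem}

\begin{proof}
The first $n$ followers do not depend on the others. It therefore suffices to prove the bounds with $\sqrt N$ in place of $\sqrt n$, for every $N\ge1$.

Choose units with $\ell=\tau=k=1$, and measure velocities relative to the leader. The system becomes
\[
\dot v_n=I_n+f_n,\qquad I_n=\sgn(w_n)\,P(1-e_n\sgn w_n,|w_n|),\qquad f_n=2e_n+d_n-d_0,
\]
with $v_0=I_0=f_0=0$. In $\Omega$ we have $|f_n|\le3$, and $f_n\ge0$ whenever $e_n\ge1/2$. The system is invariant under a change of sign of $(e,v,d)$, so one-sided estimates suffice. Put
\[
\kappa=\frac1{\sqrt N},\qquad V=5\sqrt N,\qquad H=46\sqrt N,\qquad\Gamma=100\sqrt N .
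\]
By \eqref{eq:P}, $|I_n(0)|\le2$. We work on any interval $[0,T]$ on which the solution exists in $\Omega$ and $\max_n|I_n|\le\Gamma$.

\medskip\noindent{\it (Velocities):}
Let $y_n=-(e_1+\dots+e_n)$, so that $\dot y_n=v_n$ and $|y_n|\le n$. Let $Z_n=v_n-\kappa y_n$. We show by induction that
\begin{equation}\label{eq:Z}
Z_n\le3\sqrt N+\kappa n .
\end{equation}
This holds for $n=0$, and for every $n$ at $t=0$. Assume it for $n-1$, and consider a time at which $Z_n>3\sqrt N+\kappa n$. Then $v_n>3\sqrt N$. Moreover,
\[
-w_n+\kappa e_n=Z_n-Z_{n-1}>\kappa,
\]
so $w_n<0$ and $I_n\le0$. Hence $\dot Z_n=I_n+f_n-\kappa v_n<0$ at almost all such times. This proves \eqref{eq:Z}, and by symmetry
\begin{equation}\label{eq:V}
|v_n|\le3\sqrt N+2\kappa n\le V .
\end{equation}

\medskip\noindent{\it (Distances):}
Let $Y=1/(1-e_n)$, so that $Y(0)\le2$ and $\dot Y=w_nY^2$. Suppose that $Y\ge\sqrt\Gamma$. Then $e_n\ge1/2$ and $f_n\ge0$. We claim that $I_n\ge4w_nY^2$.
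\begin{itemize}
\item If $w_n\ge0$, this follows from \eqref{eq:P}.
\item If $-(1+e_n)/2\le w_n<0$, then $I_n=4w_n/(1+e_n)^2\ge4w_nY^2$.
\item If $w_n<-(1+e_n)/2$, then $4w_nY^2\le-2\Gamma\le I_n$.
\end{itemize}
Thus $4\dot Y\le\dot v_n$ almost everywhere on $\{Y\ge\sqrt\Gamma\}$. We integrate from the last time at which $Y=\sqrt\Gamma$ and use \eqref{eq:V}. This gives $Y\le\sqrt\Gamma+V/2\le13\sqrt N$. By symmetry,
\begin{equation}\label{eq:gap}
1-|e_n|\ge\frac1{13\sqrt N}.
\end{equation}

\medskip\noindent{\it (Accelerations):}
Let $\rho_n=1-e_n-w_n>0$ and $G_n=v_n+I_n+f_n$. Then
\begin{equation}\label{eq:rho}
\dot\rho_n=G_n-G_{n-1}.
\end{equation}
Put $r_n=H-H^2\rho_n<H$ and $\chi(r)=H^2/(H-r)$, so that $1/\rho_n=\chi(r_n)$. The function $\chi$ is positive and increasing on $(-\infty,H)$, and $\chi'\ge1$ on $[0,H)$. We have
\begin{equation}\label{eq:chi}
I_n\le\chi(r_n),\qquad\text{with equality if }r_n\ge0 .
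\end{equation}
The inequality follows from \eqref{eq:P}. If $r_n\ge0$, then $\rho_n\le1/H\le(1-e_n)/2$ by \eqref{eq:gap}. Hence $w_n\ge(1-e_n)/2$, and the second branch of $P$ gives equality.

Let $\gamma_m=6\max\{\sqrt N+1-m,\,0\}$. For $0\le a\le b\le N$, define
\[
S_{a,b}=\sum_{j=a+1}^b\big(r_j+v_j-V-7\kappa j-\gamma_{j-a}\big),\qquad S=\max_{a,b}S_{a,b},
\]
where empty sums are zero. Since $\rho_j(0)\ge1/2$, we have $r_j(0)<0$ and $S(0)=0$.

Suppose that $S=S_{a,b}>0$ at some time, and let $m=b-a\ge1$. Set
\[
r^+=V-v_b+7\kappa b+\gamma_m,\qquad r^-=V-v_a+7\kappa a+\gamma_{m+1}\ge0 .
\]
From $S_{a,b}\ge S_{a,b-1}$ we get $r_b\ge r^+$. If $a\ge1$, from $S_{a,b}\ge S_{a-1,b}$ we get $r_a\le r^-$. The difference $\gamma_m-\gamma_{m+1}$ is nonnegative, and equals $6$ for $m\le\sqrt N$. Hence $6\kappa m+\gamma_m-\gamma_{m+1}\ge6$, and
\begin{equation}\label{eq:rpm}
r^+-r^-\ge v_a-v_b+\kappa m+6 .
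\end{equation}
Next, $S_{a,b}>0$ and \eqref{eq:V} imply $\sum_{j=a+1}^br_j>0$. Equivalently, $\sum_{j=a+1}^b\rho_j<m/H$. Since $w_j>-\rho_j$,
\[
v_a-v_b=\sum_{j=a+1}^bw_j>-\frac mH\ge-\kappa m .
\]
We conclude that $0\le r^-<r^+\le r_b<H$. By \eqref{eq:chi}, $I_b\ge\chi(r^+)$ and $I_a\le\chi(r^-)$. The latter also holds for $a=0$, because $I_0=0$. Thus $I_b-I_a\ge r^+-r^-$. Together with \eqref{eq:rpm} and $|f_b-f_a|\le6$, this gives $G_b-G_a\ge\kappa m$. By \eqref{eq:rho}, at almost all such times,
\[
\dot S=-H^2(G_b-G_a)+\sum_{j=a+1}^b\dot v_j\le m\,(-H^2\kappa+\Gamma+3)<0 .
\]
Hence $S\equiv0$. The inequality $S_{n-1,n}\le0$ now gives
\[
r_n\le2V+7\kappa N+\gamma_1=23\sqrt N=H/2,
\]
that is, $1/\rho_n\le2H$. By symmetry and \eqref{eq:chi},
\begin{equation}\label{eq:close}
1-|e_n+w_n|\ge\frac1{92\sqrt N},\qquad|I_n|\le92\sqrt N<\Gamma .
\end{equation}

By continuity, the bound $|I_n|\le\Gamma$ therefore persists on the whole interval of existence. By \eqref{eq:gap} and \eqref{eq:close}, the solution stays in a compact subset of $\Omega$ and is global. Finally, $|u_n|\le|I_n|+2\le100\sqrt N$.
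\end{proof}

\begin{remark}
With $k=2D$, the effort of \eqref{eq:pf} is at most $200D\sqrt N$. By \eqref{eq:min}, every safe law in the same class has effort at least $D\sqrt N/300$ for large $N$. At fixed clearance, backward sensing, memory and knowledge of $N$ can thus improve on \eqref{eq:pf} only by a constant factor. Since the bounds depend on $n$ alone, Theorem \ref{thm:pf} also covers an infinite string behind a leader.
\end{remark}

\section{Global existence and input bounds for symmetric couplings}\label{sec:sym}

We now return to the momentum-conserving architecture of \eqref{eq:ckp}. For arbitrary $k,\tau>0$, let
\begin{equation}\label{eq:sym}
u_i=\sigma_i-\sigma_{i+1},\qquad\sigma_j=k\artanh s_j,\qquad
s_j=\frac{e_j+\tau w_j}\ell,\qquad s_0=s_{N+1}=0 .
\end{equation}
This law needs no knowledge of $D$ or $N$. Like \eqref{eq:ckp}, it is the sum of a formation term and an alignment term:
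\[
\sigma_j=k\artanh\frac{e_j}\ell+\frac{k\,w_j}2\int_0^\tau\Big(\frac1{\ell+e_j+\theta w_j}+\frac1{\ell-e_j-\theta w_j}\Big)d\theta .
\]
Here the weight $1/r$ is integrated over the predicted distances.

The forces $\sigma_j$ may have to balance the disturbances on half of the string, which are of order $DN$. Small inputs therefore require cancellation between neighbouring forces. The next lemma provides it, with constants independent of $N$.

\begin{lemma}\label{lem:reg}
Let $\lambda>0$, and let $s:[0,T)\to(-1,1)^N$ be locally Lipschitz. Define $u$ from $s$ as in \eqref{eq:sym}. Suppose that, almost everywhere,
\[
\dot s_j=\lambda\,\nabla(u+F)_j\quad(1\le j\le N),\qquad\osc F(t)\le M .
\]
Then $|u(t)|_\infty\le2|u(0)|_\infty+4M+4k$ for all $t<T$.
\end{lemma}

\begin{proof}
By rescaling we may take $k=2$ and $\lambda=1$. Let $G=u+F$ and $\rho_j=1-s_j\in(0,2)$. Then $\rho_0=\rho_{N+1}=1$, and
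\begin{equation}\label{eq:log}
\dot\rho_j=G_j-G_{j-1}\quad(1\le j\le N),\qquad
u_i=\log\frac{\rho_{i+1}}{\rho_i}+\log\frac{2-\rho_i}{2-\rho_{i+1}} .
\end{equation}
The two logarithms have the same sign.

The hypotheses and $|u|_\infty$ are invariant under $(s,F)\mapsto(-s,-F)$ and under $(s_j,F_i)\mapsto(s_{N+1-j},-F_{N-i})$. These maps generate four copies of the solution. Let $Q(t)$ be the maximum of $1$ and of the ratios
\[
\frac{\rho_{b+1}}{K_{a,b}},\qquad K_{a,b}=\rho_a+\sum_{j=a}^b\rho_j,\qquad1\le a\le b\le N,
\]
over all four copies. Taking $a=b$, and noting that $\rho_1/\rho_0<2$, we see that $\rho_{i+1}/\rho_i\le2Q$ for all $i$ in every copy. Hence both fractions in \eqref{eq:log} lie in $[1/(2Q),2Q]$. Conversely, if $Q>1$ is attained at $(a,b)$, then $\rho_{b+1}/\rho_b\ge Q$, so $u_b\ge\log Q$ in that copy. Therefore
\begin{equation}\label{eq:Qu}
\log Q\le|u|_\infty\le2\log(2Q).
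\end{equation}

Suppose that $\log Q>2M+3$. We work in a copy where $Q$ is attained, at $(a,b)$ say. Then $a$ minimizes $K_{\cdot,b}$, and $\rho_a\le K_{a,b}/2<1/Q<1/2$.

If $a\ge2$, the inequality $K_{a-1,b}\ge K_{a,b}$ gives $\rho_a\le2\rho_{a-1}$. This also holds for $a=1$. Hence
\[
u_{a-1}\le\log2+\log\tfrac43<1 .
\]
If $a<b$, the inequality $K_{a+1,b}\ge K_{a,b}$ gives $\rho_{a+1}\ge2\rho_a$, so $u_a\ge0$. If $a=b$, then $u_a\ge\log Q\ge0$. It follows that, almost everywhere,
\[
\dot K_{a,b}=(G_a-G_{a-1})+(G_b-G_{a-1})\ge\log Q-2-2M\ge1 .
\]
For $b<N$, \eqref{eq:Qu} gives
\[
\dot\rho_{b+1}=G_{b+1}-G_b\le2\log(2Q)-\log Q+M\le2\log Q,
\]
while $\dot\rho_{N+1}=0$. Thus
\[
K_{a,b}\,\dot Q=\dot\rho_{b+1}-Q\dot K_{a,b}\le2\log Q-Q<0 .
\]
We conclude that $\log Q(t)\le\max\{\log Q(0),2M+3\}$. By \eqref{eq:Qu}, $|u(t)|_\infty\le2|u(0)|_\infty+4M+8$, which is the claim for $k=2$.
\end{proof}

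\begin{theorem}\label{thm:sym}
For every initial state with $(e(0),w(0))\in\Omega$, the system \eqref{eq:model}, \eqref{eq:sym} has a unique global solution, and $(e,w)$ stays in a compact subset of $\Omega$. With
\[
\Theta=6\sqrt{D\ell N}+\Theta_0,\qquad\Theta_0=\frac\ell\tau\Big(1+\frac{4k}D\log^2(N+1)\Big),
\]
we have, for all $t\ge0$,
\[
\osc v(t)\le\osc v(0)+\Theta,\qquad
|u(t)|_\infty\le2|u(0)|_\infty+4k+8D+\frac4\tau\big(\osc v(0)+\Theta\big).
\]
\end{theorem}

\begin{proof}
{\it (Global existence):}
Differentiating $s_j$ gives
\begin{equation}\label{eq:sdot}
\dot s_j=\frac\tau\ell\,\nabla(u+F)_j,\qquad F=d+\frac v\tau .
\end{equation}
In $\Omega$ we have $|w_j|<2\ell/\tau$, so $\osc F\le2D+2N\ell/\tau^2$. Lemma \ref{lem:reg} bounds $u$ uniformly on the interval of existence, and hence also $\sigma_j=-(u_0+\dots+u_{j-1})$. Thus $|s_j|\le\bar s$ for some $\bar s<1$. The identity $\tau\dot e_j+e_j=\ell s_j$ then gives $|e_j|\le\max\{|e_j(0)|,\ell\bar s\}$. The solution stays in a compact subset of $\Omega$ and is global.

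\medskip\noindent{\it (Decomposition of the forces):}
Put
\[
B=k\artanh\frac N{N+1}=\frac k2\log(2N+1)\le k\log(N+1),\qquad\psi_*=\frac{B\tau}{2\ell}.
\]
We claim that
\begin{equation}\label{eq:dec}
\sigma_j=\psi_j(w_j+\xi_j)+h_j,\qquad\psi_j\ge\psi_*,\qquad|\xi_j|\le\frac\ell{\tau(N+1)},\qquad|h_j|\le2B .
\end{equation}
If $|\sigma_j|\le B$, take $\psi_j=\psi_*$, $\xi_j=0$ and $h_j=\sigma_j-\psi_*w_j$. If $|\sigma_j|>B$, take $h_j=0$ and $\xi_j=(\ell/\tau)(\sgn s_j-s_j)$. In this case
\[
w_j+\xi_j=\frac{\ell\sgn s_j-e_j}\tau
\]
has the sign of $\sigma_j$ and modulus less than $2\ell/\tau$. So $\psi_j=\sigma_j/(w_j+\xi_j)\ge\psi_*$. The weights $\psi_j$ are measurable, and they are bounded by the first step.

\medskip\noindent{\it (Velocities):}
Let $T=\sqrt{N\ell/D}$. Fix a time $t_1$ and an agent $n$, and put $t_0=\max\{t_1-T,0\}$. On $[t_0,t_1]$, solve backwards
\[
\dot\pi_i=-(J_i-J_{i+1}),\qquad J_j=\psi_j\nabla\pi_j,\qquad J_0=J_{N+1}=0,\qquad\pi_i(t_1)=\mathbf 1_{\{i=n\}} .
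\]
Lemma \ref{lem:flux} applies after time reversal. Let $y_i=x_i+z_1+\dots+z_i$, so that $\nabla y_j=e_j$ and $\osc y\le N\ell$. By \eqref{eq:sbp} and \eqref{eq:dec},
\begin{align}
\frac d{dt}\langle\pi,v\rangle&=\langle\pi,d\rangle-\sum_jJ_j\xi_j-\sum_jh_j\nabla\pi_j,\label{eq:dual1}\\
\frac d{dt}\langle\pi,y\rangle&=\langle\pi,v\rangle+\sum_jJ_je_j .\label{eq:dual2}
\end{align}
By Lemma \ref{lem:flux}, the moduli of the two sums in \eqref{eq:dual1} have total integral at most
\[
\frac\ell{2\tau}+2B\sqrt{\frac{T\log(N+1)}{\psi_*}}
\le\frac\ell{2\tau}+2\sqrt{\frac{2k\ell T}\tau}\,\log(N+1)
\le DT+\frac{\Theta_0}2 .
\]
Let $\pi'$ be the backward solution for a second agent $n'$. For all $t\in[t_0,t_1]$ we obtain
\begin{equation}\label{eq:two}
v_n(t_1)-v_{n'}(t_1)\le\langle\pi(t)-\pi'(t),v(t)\rangle+2D(t_1-t)+2DT+\Theta_0 .
\end{equation}
If $t_1\le T$, the choice $t=0$ gives $\osc v(t_1)\le\osc v(0)+4DT+\Theta_0$. If $t_1>T$, we use \eqref{eq:dual2}, Lemma \ref{lem:flux} and $|\langle\pi-\pi',y\rangle|\le N\ell$ to find
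\[
\int_{t_0}^{t_1}\langle\pi-\pi',v\rangle\,dt\le2N\ell+2\cdot\frac N2\,\ell=3N\ell .
\]
Averaging \eqref{eq:two} over $[t_0,t_1]$ then gives
\[
\osc v(t_1)\le\frac{3N\ell}T+3DT+\Theta_0=\Theta .
\]
The velocity bound follows in both cases.

\medskip\noindent{\it (Accelerations):}
We apply Lemma \ref{lem:reg} to \eqref{eq:sdot} once more, now with $M=2D+(\osc v(0)+\Theta)/\tau$.
\end{proof}

\section{Optimal effort and exponential recovery of the formation}\label{sec:opt}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $D>0$ and a class $\mathcal C(R,c,L,\eta,\nu)$ with $\nu<\infty$. There is a constant $C$, depending only on these parameters, such that for all $N\ge2$ and $\ell\ge4\eta$,
\[
\frac1C\Big(1+\sqrt{\frac N\ell}\Big)\le\mathcal U(N,\ell)\le C\Big(1+\sqrt{\frac N\ell}\Big).
\]
If in addition $N/\ell\ge C$, then
\[
\frac\nu{100R}\sqrt{\frac{DN}\ell}\le\mathcal U(N,\ell)\le100\,\nu\sqrt{\frac{DN}\ell}.
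\]
The upper bounds are achieved by the law \eqref{eq:sym}, with $k$ and $\tau$ independent of $N$.
\end{theorem}

\begin{proof}
Since $U\ge D$, the left side of \eqref{eq:lower} is at most
\[
U\max\Big\{\frac LD,\ \frac c{RD},\ \frac1\nu,\ \frac1{\sqrt{\eta D}}\Big\}.
\]
Theorem \ref{thm:lower} therefore gives the first lower bound. The second follows from \eqref{eq:min} as soon as the right side of \eqref{eq:lower} exceeds $\max\{L,c/R,\nu/\eta\}$.

For the upper bounds, use \eqref{eq:sym} with $\tau=\ell/(4\nu)$ and $k=\min\{D,\eta L^2,\nu L\}$. If $E_i\le\eta$ and $W_i\le\nu$, then
\[
|s_i|,|s_{i+1}|\le\frac{E_i}{4\eta}+\frac{W_i}{4\nu}\le\frac12 .
\]
On this range $|\artanh s|\le2|s|$. Hence $|u_i|\le kE_i/\eta+kW_i/\nu\le L^2E_i+LW_i$, and the law belongs to $\mathcal C$. By Theorem \ref{thm:sym} it is safe, with effort at most
\[
12D+96\,\nu\sqrt{\frac{DN}\ell}+\frac{64\nu^2}\ell\big(1+4\log^2(N+1)\big).
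\]
Since $\ell\ge4\eta$, the last term is at most
\[
\sqrt{\frac N\ell}\cdot\frac{32\nu^2}{\sqrt\eta}\cdot\frac{1+4\log^2(N+1)}{\sqrt N}.
\]
The final factor is bounded. It tends to zero as $N/\ell\to\infty$, because then $N\to\infty$. Both upper bounds follow.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} describes the whole trade-off between space and actuation in this class. Inputs that are bounded uniformly in $N$ are possible exactly when the clearance grows at least linearly in $N$. For fixed $R$, actuators with a large limit $U$ can protect strings of length of order $\ell U^2/(D\nu^2)$, and no longer ones.
\end{remark}

Finally, both feedbacks retain the flocking and pattern formation sought in \cite{CKP}. No assumption on the separation along the trajectory is needed.

\begin{proposition}
In the setting of Theorem \ref{thm:pf} or Theorem \ref{thm:sym}, suppose that the disturbances vanish after some time. Then $(e(t),w(t))\to0$ exponentially, with constants that may depend on $N$ and on the solution.
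\end{proposition}

\begin{proof}
In both cases the trajectory stays in a compact subset of $\Omega$. We consider times after the disturbances have stopped.

For \eqref{eq:pf}, we use the units of the proof of Theorem \ref{thm:pf}. By \eqref{eq:P} and compactness, $I_n=\psi_n(t)w_n$ with $1\le\psi_n\le C_1$. Thus
\[
\ddot e_n+\psi_n\dot e_n+2e_n=u_{n-1},\qquad u_0=0 .
\]
For small $\epsilon>0$, the form $\mathcal E_n=e_n^2+\frac12w_n^2+\epsilon e_nw_n$ is positive definite, and Young's inequality gives
\[
\dot{\mathcal E}_n=-(\psi_n-\epsilon)w_n^2-\epsilon\psi_ne_nw_n-2\epsilon e_n^2+(w_n+\epsilon e_n)u_{n-1}
\le-c_1\mathcal E_n+C_2u_{n-1}^2
\]
with $c_1>0$. Since $u_n^2\le C_3\mathcal E_n$, exponential decay follows by induction on $n$.

For \eqref{eq:sym}, we have $\dot w=-A\sigma$. Here $A$ is the positive definite tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. The energy
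\[
\mathcal E=\frac12w^\top A^{-1}w+k\sum_j\int_0^{e_j}\artanh\frac r\ell\,dr
\]
satisfies
\[
\dot{\mathcal E}=-k\sum_jw_j\Big(\artanh\frac{e_j+\tau w_j}\ell-\artanh\frac{e_j}\ell\Big)\le0,
\]
with equality only if $w=0$. A motion with $w\equiv0$ has $\sigma=0$, and hence $e=0$. LaSalle's principle gives convergence to the formation. The linearization there splits into the equations $\ddot q+(k\lambda/\ell)(q+\tau\dot q)=0$, where $\lambda>0$ ranges over the eigenvalues of $A$. These are exponentially stable, so the convergence is exponential.
\end{proof}

\subsection*{Conclusions}

For constant-spacing strings with local relative feedback and bounded gain near the formation, guaranteed collision avoidance at fixed clearance costs a peak input of order $\sqrt N$. Singular alignment attains this order when its singularity is placed at a predicted distance, even if each agent sees only its predecessor. A weight that is singular only at contact costs at least order $N$.

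These statements concern double integrators without drag or speed limits. The manoeuvre in the lower bound lasts long enough to change speeds by order $\sqrt{D\ell N}$. The upper bounds assume exact measurements and instantaneous actuation. Determining the optimal effort under sensor noise or actuator lag, and the sharp constants, remains open here.

\end{document}
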